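# Tight Thresholds for Vehicle Bounds in the Chance-Constrained Vehicle Routing Problem with Joint Normal Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower bounds on the number of vehicles needed to serve a set of customers in the chance-constrained vehicle routing problem. For joint normal demands, the bounds of Dinh, Fukasawa and Luedtke can be too small by a factor of order $\sqrt n$. Suppose the eigenvalues of the correlation matrix are at least a fixed $\gamma$. Put $\alpha^*=1/\sqrt\gamma$ if $\gamma>0$, or $\alpha^*=\sqrt{2-\gamma}$ if all correlations are nonnegative, in which case $\gamma=0$ is allowed. For every fixed $\eta>0$, we compute in polynomial time a valid lower bound $k$ such that $(1+\eta)k+O(1)$ vehicles suffice once the capacity is multiplied by $(1+\eta)\alpha^*$. Customers may have any size. Unless $\mathcal P=\mathcal{NP}$, the constant $\alpha^*$ cannot be lowered. At the original capacity, a closed-form bound is within a factor $O(1/\gamma)$ of the truth, and within a factor 5 for nonnegative correlations. We also strengthen the known hardness of pricing. For joint normal demands, it persists on complete graphs when routes may use any capacity factor below $\alpha^*$. For scenario demands, it persists on general graphs for any constant capacity factor and any constant risk level below one.

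## 1 Introduction

In the vehicle routing problem (VRP), a fleet of identical vehicles must collect the demands of $n$ customers. In the chance-constrained VRP (CCVRP), the demands are random, and each route may exceed the vehicle capacity with probability at most $\epsilon$. Laporte, Louveaux and Mercure [17] gave a branch-and-cut method for independent normal demands. Dinh, Fukasawa and Luedtke [7] extended the exact approach to correlated demands and identified two obstacles.

The first obstacle is that the capacity inequalities need a tractable lower bound on the minimum number $r_\epsilon(S)$ of vehicles that can serve a set $S$. Theorem 2 of [7] gives a bound $\rho_\epsilon(S)$ based on quantiles of the total demand of $S$. For joint normal demands, [7] obtains a stronger bound $\tau^J_\epsilon(S)$ from work of Gounaris, Wiesemann and Floudas [15]. Neither bound has an accuracy guarantee. Later work [13, 14] characterizes when such estimators yield an exact formulation. Constant factors are known for packing *independent* normal items [2, 6], and Klimm, Pfetsch, Raber and Skutella [16] obtain a constant factor for filling a *single* knapsack under a convex quadratic constraint with nonnegative coefficients. We know of no published constant-factor bound on $r_\epsilon(S)$ for correlated normal demands.

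The second obstacle is that pricing in the Dantzig-Wolfe formulation is strongly $\mathcal{NP}$-hard, even when routes may repeat customers [7, Theorems 4 and 5]. Fukasawa and Gunter [12] and Ota and Fukasawa [18] proved further results on the hardness of exact set-partitioning bounds and exact pricing. Closest to our hardness proof is the work of Carlson, Makarychev and Mosenzon [4] on shortest paths with vector costs. For the Euclidean norm, they obtain a factor $\sqrt2$ on layered graphs and amplify it to an unbounded factor. Their instances use the graph to restrict the choice of vectors, so they do not address $r_\epsilon(S)$.

This paper determines how accurate a polynomial-time bound on $r_\epsilon(S)$ can be for joint normal demands. Accuracy is measured by the capacity factor with which the bound can be attained, asymptotically in the number of vehicles. If the eigenvalues of the correlation matrix are at least $\gamma$, the best factor is $1/\sqrt\gamma$ for correlations of arbitrary sign and $\sqrt{2-\gamma}$ for nonnegative correlations. No assumption is made on the rank of the covariance matrix or on the sizes of the customers.

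Section 2 gives the closed-form bound (Theorem 1) and the bound that attains this factor (Theorem 2). Section 3 proves the matching hardness result (Theorem 3) and the stronger forms of the hardness of pricing (Theorems 4 and 5). Section 4 treats distributionally robust chance constraints with known mean and covariance.

## 2 Problem definition and an edge-based formulation

Let $G=(V,E)$ be an undirected graph with depot $0$ and customers $V_+=\{1,\dots,n\}$. There are $K$ vehicles of capacity $b$, and customer $i$ has random demand $D_i$. For numbers or vectors $w_i$, write $w(T)=\sum_{i\in T}w_i$. A set $T\subseteq V_+$ is *feasible* if $\mathbb P\{D(T)\le b\}\ge1-\epsilon$. We assume that single customers are feasible. The *minimum vehicle requirement* $r_\epsilon(S)$ is the least number of feasible sets that partition $S$.

Unless stated otherwise, $D$ is joint normal with means $d_i>0$, covariance matrix $\Sigma$ and variances $\sigma_i^2$. We take $\epsilon<1/2$ and treat $\kappa=\Phi^{-1}(1-\epsilon)>0$ as a rational constant. Let $\operatorname{sd}(T)$ be the standard deviation of $D(T)$. Then $T$ is feasible exactly when
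$$d(T)+\kappa\operatorname{sd}(T)\le b .$$

Fix rational numbers $0\le\gamma\le\bar\gamma\le1$ with $\bar\gamma>0$. We make two assumptions.

**A1.** $\Sigma\succeq\gamma\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

**A2.** $\operatorname{sd}(T)^2\ge\bar\gamma\,\sigma^2(T)$ for all $T\subseteq V_+$, where $\sigma^2(T)=\sum_{i\in T}\sigma_i^2$.

Define
$$\alpha^*=\sqrt{1+(1-\gamma)/\bar\gamma}.$$
Assumption A1 holds when the correlation matrix has eigenvalues at least $\gamma$. If $\gamma>0$, it implies A2 with $\bar\gamma=\gamma$, and then $\alpha^*=1/\sqrt\gamma$. If all covariances are nonnegative, A2 holds with $\bar\gamma=1$, and then $\alpha^*=\sqrt{2-\gamma}$.

### 2.1 Edge-based formulation

The edge-based formulation [7, 17] has an integer variable $x_e$ for each edge, degree equations, and the capacity inequalities
$$x(\delta(S))\ge2r_\epsilon(S),\qquad \emptyset\ne S\subseteq V_+. \tag{1}$$
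These inequalities presuppose that subsets of feasible sets are feasible, as holds for nonnegative covariances. Our bounds on $r_\epsilon(S)$ do not need this property, and $r_\epsilon(V_+)$ bounds the fleet size in every case.

The bounds of [7] satisfy
$$\rho_\epsilon(S)\le\tau_\epsilon^J(S):=\lceil(d(S)+\kappa\operatorname{sd}(S))/b\rceil\le r_\epsilon(S),$$
and any integer between $\rho_\epsilon(S)$ and $r_\epsilon(S)$ may replace $r_\epsilon(S)$ in (1).

These bounds can be weak. Take $n$ independent customers with $d_i=b/(4n)$ and $\kappa\sigma_i=3b/4$. Then $r_\epsilon(V_+)=n$, while $\tau^J_\epsilon(V_+)=O(\sqrt n)$. Serving them with $O(\sqrt n)$ vehicles requires capacity $\Omega(n^{1/4})b$.

Some restriction on the distribution is needed for any good guarantee. Given a graph on $V_+$, let all demands equal $b$ with probability $\epsilon$. Otherwise, choose a random edge, give its two ends demand $b$, and give all other customers demand zero. The feasible sets are the independent sets. Hence $r_\epsilon(V_+)$ is the chromatic number, which is $\mathcal{NP}$-hard to approximate within $n^{1-\eta}$ for any $\eta>0$ [21].

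### 2.2 Vehicle requirements in closed form

Define
$$\lambda(S)=\frac{d(S)}b+\max\Big\{\frac{\kappa\operatorname{sd}(S)}b,\ \frac{\bar\gamma\kappa^2\sigma^2(S)}{b^2}\Big\}.$$
The second term in the maximum adapts the effective sizes used for independent items in [2, 6]. The same pairing of a norm with a diagonal term appears in the knapsack relaxation of [16].

**Theorem 1.** *Under A2, every nonempty $S\subseteq V_+$ satisfies*
$$\tau^J_\epsilon(S)\le\lceil\lambda(S)\rceil\le r_\epsilon(S)\le12\lambda(S)/\bar\gamma+1 .$$
*If all covariances are nonnegative and $\bar\gamma=1$, then $r_\epsilon(S)\le5\lceil\lambda(S)\rceil$.*

*Proof.* Rescale the means and covariances so that $b=\kappa=1$. The first inequality is immediate. A feasible set $T$ has $\bar\gamma\sigma^2(T)\le\operatorname{sd}(T)^2\le\operatorname{sd}(T)$, so $\lambda(T)\le1$. Since $\lambda$ is subadditive on disjoint sets, the second inequality follows.

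Put $g(T)=2d(T)+\operatorname{sd}(T)^2$. If $g(T)\le1$, then $d(T)\le 1/2$ and $\operatorname{sd}(T)^2\le(1-d(T))^2$, so $T$ is feasible.

Suppose first that all covariances are nonnegative, so that $g$ is monotone and superadditive. In a minimum partition of a set $T$, the union of any two parts is infeasible and has $g>1$. Pairing the parts gives $r_\epsilon(T)\le1+2g(T)$.

Now assign the customers of $S$ independently and uniformly to $k=\max\{1,\lceil\sqrt2\operatorname{sd}(S)\rceil\}$ groups. The expected sum of $g$ over the groups is at most $2d(S)+\sigma^2(S)+\operatorname{sd}(S)^2/k$. Therefore
$$r_\epsilon(S)\le1+2\big(2d(S)+\sigma^2(S)\big)+2\sqrt2\operatorname{sd}(S). \tag{2}$$
For $\bar\gamma=1$, the right-hand side is less than $1+5\lambda(S)$. This proves the last claim.

For arbitrary signs, start from the partition into singletons. Call a part *light* if $g\le1/2$, and *heavy* otherwise. While two light parts have total demands with negative covariance, merge them. All parts remain feasible, and the sum of $g$ decreases. Let $g_L$ and $g_H$ be the final sums of $g$ over light and heavy parts, so that $g_L+g_H\le2d(S)+\sigma^2(S)$.

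There are at most $2g_H$ heavy parts, and each has $\operatorname{sd}\le\sqrt g\le\sqrt2\,g$. The union of the light parts thus has standard deviation at most $\operatorname{sd}(S)+\sqrt2g_H$. Treating the light parts as customers with nonnegative covariances and applying (2), we obtain
$$r_\epsilon(S)\le 1+2g_L+6g_H+2\sqrt2\operatorname{sd}(S)\le1+12d(S)+6\sigma^2(S)+3\operatorname{sd}(S). \tag{3}$$
This is at most $1+12\lambda(S)/\bar\gamma$. □

### 2.3 Vehicle requirements with the best capacity factor

We now state the main result.

**Theorem 2.** *Fix $\gamma$, $\bar\gamma$ and $\eta>0$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an instance satisfying A1 and A2 and a nonempty $S\subseteq V_+$, the algorithm computes an integer $k(S)$ with*
$$\tau^J_\epsilon(S)\le k(S)\le r_\epsilon(S),$$
*and $S$ has a partition into at most $(1+\eta)k(S)+C$ sets $T$ that satisfy*
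$$d(T)+\frac{\kappa}{\alpha^*}\operatorname{sd}(T)\le(1+\eta)b. \tag{4}$$
*In particular, these sets are feasible for capacity $(1+\eta)\alpha^*b$.*

The bound keeps track of a bounded number of dominant directions in the covariance of the large customers, and it assigns the small customers fractionally. We show that a partition can always be chosen in which the untracked covariances contribute almost nothing on most vehicles. An optimal partition may do better by exploiting them, but only by the factor $\alpha^*$.

We again take $b=\kappa=1$, so that $d_i,\sigma_i\le1$.

**Splitting small customers.** Random assignment is not sufficient here, because with correlations of both signs the variance of a random group need not concentrate. We use recursive halving with linear-algebraic rounding, as in Bárány and Doerr [1], together with a potential like the nonconvex relaxation in [16]. A trace argument makes the error independent of the dimension.

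**Lemma 1.** *Let $q\ge4$ and $m\ge1$ be integers, and put $\beta=q/(q-3)$. For $i\in Y$, let $d_i\in[0,\delta]$ and let $v_i$ be a Euclidean vector of norm $\sigma_i\le\delta$. For a fixed vector $f$ and $p\in[0,1]^Y$, put*
$$F(p)=\Big\|f+\sum_ip_iv_i\Big\|^2+\beta\sum_i\sigma_i^2p_i(1-p_i).$$
*Then $Y$ has a partition into $m$ possibly empty sets $Y_j$ with*
$$d(Y_j)\le d(Y)/m+5q\delta,\qquad\|f+v(Y_j)\|\le\sqrt{F(\mathbf 1_Y/m)}+10q\delta .$$

*Proof.* Suppose $m\ge2$. Put $m_1=\lfloor m/2\rfloor$, $m_2=\lceil m/2\rceil$ and $z=(m_1/m)\mathbf 1_Y$. We move $z$ within $[0,1]^Y$, keeping $d^\top z$ fixed and increasing neither $F(z/m_1)$ nor $F((\mathbf 1_Y-z)/m_2)$. Initially both values equal $F(\mathbf 1_Y/m)$.

Suppose $z$ has a set $J$ of $q$ fractional coordinates. The directions $s\in\mathbb R^J$ orthogonal to $d$ and to the gradients of $F$ at these two points form a subspace of dimension at least $q-3$. We claim that it contains a nonzero $s$ with
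$$\Big\|\sum_is_iv_i\Big\|^2\le\beta\sum_i\sigma_i^2s_i^2. \tag{5}$$
If the map $s\mapsto(\sigma_is_i)_{i\in J}$ has a nonzero kernel on the subspace, any kernel vector works. Otherwise its image has dimension at least $q-3$. The Gram matrix of the vectors $v_i/\sigma_i$, taken to be zero when $\sigma_i=0$, is positive semidefinite with trace at most $q$. Its compression to the image therefore has an eigenvalue at most $q/(q-3)$, which proves the claim.

Along $s$, both values of $F$ have zero linear term and, by (5), nonpositive quadratic term. Move along $s$ until another coordinate of $z$ becomes integral, and repeat.

When fewer than $q$ fractional coordinates remain, round them arbitrarily. This splits $Y$ into $Y^1$ and $Y^2$. For $l=1,2$ we have $d(Y^l)/m_l\le d(Y)/m+q\delta/m_l$. Since $\beta\le4$ and $p(1-p)$ is 1-Lipschitz on $[0,1]$,
$$\sqrt{F(\mathbf 1_{Y^l}/m_l)}\le\sqrt{F(\mathbf 1_Y/m)}+\frac{q\delta}{m_l}+\delta\sqrt{\frac{4q}{m_l}}\le\sqrt{F(\mathbf 1_Y/m)}+\frac{2q\delta}{\sqrt{m_l}} .$$

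Recurse on $(Y^l,m_l)$. Read upward from a leaf, the values $m_l$ are at least $1,2,3,5,9,\dots$, so their inverse square roots sum to less than 5. At a leaf, $F(\mathbf 1_{Y_j})=\|f+v(Y_j)\|^2$. □

**Classifying large customers.** We may assume that $\eta<1$ is rational. Set
$$q=\lceil3/\eta\rceil+3,\qquad\delta=\frac{\eta}{10q},\qquad h=\Big\lceil\frac1{\bar\gamma\delta^2}\Big\rceil,\qquad\theta=\frac{\eta^4}{h^8}.$$
Call $i\in S$ *large* if $\max\{d_i,\sigma_i\}>\delta$, and *small* otherwise. Let $n_L$ be the number of large customers. A feasible set $T$ has $d(T)+\bar\gamma\sigma^2(T)\le1$, so it contains at most $h$ large customers.

By A1, the matrix $\Sigma-\gamma\operatorname{diag}(\sigma_i^2)$ is the Gram matrix of some vectors $u_i$. Thus
$$\|u_i\|^2=(1-\gamma)\sigma_i^2,\qquad\operatorname{sd}(T)^2=\gamma\sigma^2(T)+\|u(T)\|^2. \tag{6}$$

For each integer $t\ge0$, fix a grid that divides $[0,1]^2\times[-1,1]^t$ into $N(t)$ cells of diameter at most $\eta/h$. Let $\Pi$ be the set of triples $(a,v,\rho)$ of nonnegative multiples of $\eta$ with
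$$a+\sqrt{v+\rho^2}/\alpha^*\le1 .$$
Put $M(t)=(N(t)+1)^h|\Pi|$. The next lemma uses the pigeonhole argument from spectral proofs of the regularity lemma [20].

**Lemma 2.** *There is an integer $t$, bounded in terms of $\eta$, $\gamma$ and $\bar\gamma$, and a subspace $U$ of dimension at most $t$ with the following property. Write $u_i=f_i+w_i$ with $f_i\in U$ and $w_i\perp U$. For a set $\Gamma$ of large customers, put $\Lambda_\Gamma=\max_{\|x\|=1}\sum_{i\in\Gamma}\langle x,w_i\rangle^2$. Then every partition of the large customers into at most $M(t)$ groups $\Gamma$ satisfies*
$$\sum_\Gamma\sqrt{|\Gamma|\Lambda_\Gamma}\le\sqrt\theta\,n_L .$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_{i\text{ large}}u_iu_i^\top$, padded with zeros. Their sum is at most $n_L$. Put $t_0=0$ and $t_{j+1}=t_j+M(t_j)$. For some $j<\lceil1/\theta\rceil$, the value $t=t_j$ satisfies
$$\mu_{t+1}+\dots+\mu_{t+M(t)}\le\theta n_L.$$
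Let $U$ be spanned by the first $t$ eigenvectors, or by all of them if there are fewer.

Given a partition, choose a maximizing vector $x$ for each group, and let $P$ be the orthogonal projection onto their span. Its rank is at most $M(t)$. By Ky Fan's maximum principle,
$$\sum_\Gamma\Lambda_\Gamma\le\sum_{i\text{ large}}\|Pw_i\|^2\le\mu_{t+1}+\dots+\mu_{t+M(t)}\le\theta n_L .$$
The Cauchy–Schwarz inequality completes the proof. □

Fix this $t$ and $U$, and write $M=M(t)$. A *type* is a nonempty set consisting of all large customers whose points $(d_i,\sigma_i^2,f_i)$ lie in one cell. Choose a representative of each type.

As in approximation schemes for bin packing [11], we describe vehicles by patterns. A *pattern* $c$ consists of a multiset of at most $h$ types and a triple $(a_c,v_c,\rho_c)\in\Pi$. There are at most $M$ patterns and at most $M$ types. Let $d_c$, $\sigma_c^2$ and $f_c$ be the sums of the representatives' values over the multiset. If the types of a set $H$ form this multiset, then $d(H)$, $\sigma^2(H)$ and $f(H)$ are within $\eta$ of $d_c$, $\sigma_c^2$ and $f_c$.

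**The bound.** Call a vector $(m_c)$ of nonnegative integers *acceptable* if two conditions hold. First, $m_c$ copies of each pattern $c$ contain each type $A$ exactly $|A|$ times in total. Second, there are numbers $e_c\ge0$ and $z_i^c\ge0$, for small $i$, such that
$$\begin{aligned}
\textstyle\sum_cz_i^c&=1&&\text{for all small }i, &&\text{(7a)}\\
\textstyle m_cd_c+\sum_id_iz_i^c&\le m_c(a_c+2\eta)&&\text{for all }c, &&\text{(7b)}\\
\textstyle m_c\sigma_c^2+\sum_i\sigma_i^2z_i^c&\le m_c(v_c+2\eta)&&\text{for all }c, &&\text{(7c)}\\
\textstyle\|m_cf_c+\sum_iz_i^cu_i\|&\le m_c(\rho_c+2\eta)+e_c&&\text{for all }c, &&\text{(7d)}\\
\textstyle\sum_ce_c&\le\sqrt\theta\,n_L+1. && &&\text{(7e)}
\end{aligned}$$
Let $k(S)$ be the larger of $\lceil\lambda(S)\rceil$ and the minimum of $\sum_cm_c$ over acceptable vectors.

Only the $(|S|+1)^M$ vectors with entries at most $|S|$ need to be tested. Each test minimizes a convex function, the least possible value of $\sum_ce_c$, over a polytope. Validity below holds without the term $+1$ in (7e), and the rounding works with $+2$. It therefore suffices to carry out the spectral computation and the minimization to inverse-polynomial accuracy, which takes polynomial time. We present the proof in exact arithmetic.

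*Proof of Theorem 2.* We first prove validity. Take a minimum partition of $S$ into feasible sets. By (6) and A2, each part $T$ satisfies
$$\sigma^2(T)+\|u(T)\|^2=\operatorname{sd}(T)^2+(1-\gamma)\sigma^2(T)\le(\alpha^*)^2\operatorname{sd}(T)^2 .$$
Rounding $(d(T),\sigma^2(T),\|u(T)\|)$ down to multiples of $\eta$ thus gives a triple in $\Pi$. Together with the types of the large customers of $T$, this triple defines a pattern.

Let $m_c$ count the parts with pattern $c$. Let $z^c$ indicate their small customers, and let $\Gamma_c$ be the set of their large customers. Then (7a)–(7c) hold.

If a part $T$ with pattern $c$ has large customers $H$ and small customers $Y$, then
$$f_c+u(Y)=u(T)+(f_c-f(H))-w(H).$$
Summing over these parts gives (7d) with $e_c=\|w(\Gamma_c)\|\le\sqrt{|\Gamma_c|\Lambda_{\Gamma_c}}$. Lemma 2 gives (7e). Together with Theorem 1, this shows $\tau_\epsilon^J(S)\le k(S)\le r_\epsilon(S)$.

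Now let $(m_c)$ be acceptable and put $k=\sum_cm_c$. Then $n_L\le hk$. Discard the patterns with $m_c=0$; they have $z^c=0$ by (7b). We construct the partition in four steps. Constants in $O(\cdot)$ depend only on $\bar\gamma$. In particular, $a_c,v_c,\rho_c=O(1)$.

*Step 1: assign small customers to patterns.* Independently place each small customer $i$ in a set $Y_c$, choosing $c$ with probability $z_i^c$. By (7b) and (7c), the deviations of $d(Y_c)$, $\sigma^2(Y_c)$ and $u(Y_c)$ from their means have expected squared norm $O(m_c)$. Let $e_c'$ be $e_c$ plus the norms of these three deviations. Since $\sum_c\sqrt{m_c}\le\sqrt{Mk}$, some outcome has
$$\sum_ce_c'\le h\sqrt\theta\,k+O(\sqrt{Mk}). \tag{8}$$
Fix this outcome. Call $c$ *good* if $e_c'\le\eta m_c$, and *bad* otherwise.

*Step 2: assign small customers to vehicles.* Open $m_c$ vehicles for each pattern $c$. For good $c$, apply Lemma 1 to $Y_c$ with $m=m_c$ and $f=f_c$. Take $v_i$ to be $u_i$ extended by a private coordinate of value $\sqrt\gamma\,\sigma_i$. Since $\gamma\le\beta\le1+\eta$,
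$$F(\mathbf 1_{Y_c}/m_c)\le\|f_c+u(Y_c)/m_c\|^2+(1+\eta)\sigma^2(Y_c)/m_c .$$
Let $Y_j$ be the set given to vehicle $j$, and put $x_j=f_c+u(Y_j)$. From (7b)–(7d), $e'_c\le\eta m_c$ and $10q\delta=\eta$, we get
$$d_c+d(Y_j)\le a_c+4\eta,\qquad\sigma_c^2+\gamma\sigma^2(Y_j)+\|x_j\|^2\le v_c+\rho_c^2+O(\eta). \tag{9}$$
In particular, $\|x_j\|=O(1)$.

*Step 3: assign large customers.* Each vehicle has one slot for each member of its multiset of types. For each type $A$, fill its $|A|$ slots by a uniformly random bijection, independently across types. Let $H_j$ be the set of large customers in vehicle $j$. For vehicles with good patterns, put
$$Z_j=2\sum_{i\in H_j}|\langle x_j,w_i\rangle|+\sum_{i,i'\in H_j,\ i\ne i'}|\langle w_i,w_{i'}\rangle| .$$

The occupant $i$ of a slot of type $A$ is uniform on $A$. Given the occupant of one other slot, it is uniform on a subset of $A$ with at least $|A|/2$ elements. In either case, a fixed vector $x$ satisfies
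$$\mathbb E|\langle x,w_i\rangle|\le\|x\|\sqrt{2\Lambda_A/|A|}.$$
Apply this with $x=x_j$ and with $x=w_{i'}$, and sum over all slots. Lemma 2, applied to the partition into types, gives
$$\mathbb E\sum_jZ_j=O(h)\sum_A\sqrt{|A|\Lambda_A}=O(h^2\sqrt\theta\,k).$$
Fix an outcome that meets this bound. Then at most $O(h^2\sqrt\theta\,k/\eta)$ vehicles have $Z_j>\eta$.

Consider a vehicle with a good pattern $c$ and $Z_j\le\eta$, and put $T_j=H_j\cup Y_j$. Expanding the square gives
$$\|x_j+w(H_j)\|^2\le\|x_j\|^2+(1-\gamma)\sigma^2(H_j)+\eta=O(1).$$
The vector $u(T_j)$ is within $\eta$ of $x_j+w(H_j)$. Hence (6) and (9) give
$$\operatorname{sd}(T_j)^2\le\sigma^2(H_j)+\gamma\sigma^2(Y_j)+\|x_j\|^2+O(\eta)\le v_c+\rho_c^2+O(\eta).$$
Also $d(T_j)\le a_c+5\eta$. By the definition of $\Pi$,
$$d(T_j)+\operatorname{sd}(T_j)/\alpha^*\le1+O(\sqrt\eta). \tag{10}$$

*Step 4: repack the remaining customers.* Give each remaining large customer its own vehicle, and use (3) for the remaining small customers. The resulting sets are feasible, so they also satisfy (10).

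Consider a vehicle with a good pattern and $Z_j>\eta$. By (9) and $\|f_c\|\le h$, we have $d(Y_j)=O(1)$ and $\operatorname{sd}(Y_j)=O(h)$. By A2, $\sigma^2(Y_j)=O(h^2)$. Its customers therefore need $O(h^2)$ vehicles. The total over these vehicles is $O(h^4\sqrt\theta\,k/\eta)=O(\eta k)$.

For a bad pattern $c$, (7b)–(7d) show that $d(Y_c)$, $\sigma^2(Y_c)$ and $\|u(Y_c)\|$ are all $O(hm_c+e_c')$. By (6), so is $\operatorname{sd}(Y_c)$. The customers of this pattern therefore need $O(hm_c+e_c')=O(he_c'/\eta)$ vehicles. By (8), the total over bad patterns is
$$O\big(h^2\sqrt\theta\,k/\eta+h\sqrt{Mk}/\eta\big)=O(\eta k+h^2M/\eta^3).$$

We have partitioned $S$ into $(1+O(\eta))k+O(h^2M/\eta^3)$ sets satisfying (10), and $M$ is bounded by a constant. Running the construction with a sufficiently small multiple of $\eta^2$ in place of $\eta$ proves the theorem. □

## 3 Dantzig-Wolfe formulation and hardness of pricing

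Consider a closed walk that meets the depot only at its two ends, and let $y_i$ count its visits to customer $i$. Following [7], the walk is a *CCq-route* for capacity $b$ if $\mathbb P\{D^\top y\le b\}\ge1-\epsilon$. It is *elementary* if $y$ is binary.

The Dantzig-Wolfe formulation selects $K$ routes from a family $\mathcal Q$ so that each customer is visited once. The family must contain all feasible elementary routes. Pricing asks whether $\mathcal Q$ contains a route of negative cost, for given edge costs. Theorems 4 and 5 of [7] take $\mathcal Q$ to be exactly the CCq-routes. We show that hardness persists for much larger families, by a reduction that also proves the optimality of Theorem 2.

### 3.1 Joint normal demands

**Theorem 3.** *Fix $\epsilon<1/2$, $\gamma$, $\bar\gamma$, $\alpha\ge1$, $\eta>0$ and $K_0$. Let $\xi>0$ solve*
$$\xi+(\bar\gamma-\gamma)\xi^2=\bar\gamma\alpha^2 .$$
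*Given an instance satisfying A1 and A2 with $n=Km$ customers and $K\ge K_0$, it is $\mathcal{NP}$-hard to distinguish between the following cases.*

*(a) The customers can be partitioned into $K$ feasible sets of size $m$.*

*(b) Every $y\in\mathbb Z_+^n$ with $\kappa\sqrt{y^\top\Sigma y}\le\alpha b$ has $\sum_iy_i\le(\xi+\eta)m$.*

*This holds with unit means, with integer $\Sigma$ and $b$ bounded by a polynomial in $n$, and with nonnegative covariances if $\bar\gamma=1$.*

*Proof.* Feige, Halldórsson, Kortsarz and Srinivasan [10] proved the following for some $\epsilon_0>0$. It is $\mathcal{NP}$-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. We call these yes-instances and no-instances. Let the graph have $N$ vertices, where we may assume $N$ is large.

We use the repeated coloring game of [10]; see also [5, Section 2]. Fix an integer $\ell$. An $\ell$-tuple $e$ of edges is *incident* with an $\ell$-tuple $v$ of vertices if each $v_j$ is an end of $e_j$. There are $m=(5N/2)^\ell$ edge tuples. Each is incident with $2^\ell$ vertex tuples, and each vertex tuple is incident with $\Delta=5^\ell$ edge tuples.

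A label $a$ of $e$ gives distinct colors to the two ends of each $e_j$, separately in each coordinate. There are $K=6^\ell$ such labels. A label $c$ of $v$ is an element of $\{1,2,3\}^\ell$. An incident pair is *satisfied* if the restriction $a|_v$ equals $c$. For a no-instance, the game with $\ell=1$ has value at most $1-\epsilon_0/2$. By Raz's parallel repetition theorem [19], no labeling then satisfies more than a fraction $2^{-c_0\ell}$ of the incident pairs, where $c_0>0$ is an absolute constant.

*The matrix.* The customers are the pairs $(e,a)$. For each $v$, define a matrix $W^v$ supported on the customers whose edge tuple is incident with $v$. Its entry for $(e,a)$ and $(e',a')$ is
$$\begin{cases}1&\text{if }a|_v\ne a'|_v,\\ \Delta&\text{if }a|_v=a'|_v\text{ and }e=e',\\0&\text{if }a|_v=a'|_v\text{ and }e\ne e'.\end{cases}$$
Up to scaling, this is the Gram matrix of a partition system of Feige [9]. A related vector system is used in [4]. Put $W=\sum_vW^v$ and $B^2=N^\ell\Delta^2$. Then $W$ has nonnegative entries, and its diagonal entries equal $2^\ell\Delta=B^2/m$.

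For $y\in\mathbb R^n$, let $y_{vec}=\sum_{a:\,a|_v=c}y_{(e,a)}$. With $\mathbb E_e$ denoting the average over tuples incident with $v$, define
$$M_v=\sum_c\mathbb E_e\,y_{vec},\qquad Q_v=\sum_c\mathbb E_e\,y_{vec}^2,\qquad C_v=\sum_c(\mathbb E_e\,y_{vec})^2 .$$
Put $x=\sum_iy_i/m$. Direct expansion gives
$$y^\top Wy/B^2=\mathbb E_v[M_v^2+Q_v-C_v],\qquad\mathbb E_vM_v=x. \tag{11}$$
Since $C_v\le Q_v$, we have $y^\top Wy\ge B^2x^2$. Thus both $W$ and $P=W-(B^2/m^2)\mathbf 1\mathbf 1^\top$ are positive semidefinite.

Define
$$\Sigma^0=\gamma\frac{B^2}mI+(\bar\gamma-\gamma)W+(1-\bar\gamma)P .$$
Its diagonal entries are at most $B^2/m$, so it satisfies A1. For $y\in\mathbb Z_+^n$, the nonnegativity of $W$ gives
$$y^\top\Sigma^0y\ge\bar\gamma\frac{B^2}m\sum_iy_i^2\ge\bar\gamma B^2x, \tag{12}$$
which implies A2. If $\bar\gamma=1$, all entries of $\Sigma^0$ are nonnegative.

Let $R$ be $m^2$ times a common denominator of $\gamma$ and $\bar\gamma$. Set $d_i=1$ and $\Sigma=R^2\Sigma^0$. For a small constant $\zeta\in(0,1)$, choose an integer $b$ with
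$$m+\kappa RB\sqrt{\bar\gamma}\le b\le(1+\zeta)\kappa RB\sqrt{\bar\gamma}.$$
For large $N$, this is possible and single customers are feasible. For fixed $\ell$, all data are integers of polynomial magnitude.

*Yes-instances.* Fix a proper coloring. For each $\ell$-tuple of permutations of the three colors, label every $e$ by the permuted coloring in each coordinate. As in [5, 10], the resulting $K$ sets of size $m$ partition the customers. For the indicator vector $y$ of each set, $M_v=Q_v=C_v=1$ for all $v$. Hence $y^\top Wy=B^2$, $y^\top Py=0$ and $y^\top\Sigma^0y=\bar\gamma B^2$. This gives (a).

*No-instances.* Let $y\in\mathbb Z^n_+$ satisfy $\kappa\sqrt{y^\top\Sigma y}\le\alpha b$. Then
$$y^\top\Sigma^0y\le\bar\gamma\alpha^2(1+\zeta)^2B^2. \tag{13}$$
By (12), $x\le4\alpha^2$. Put $X=1+8\alpha^2$, so that $1+2x\le X$, and fix an integer $L\ge2X$. Call $e$ *heavy* if $\sum_ay_{(e,a)}>L$. Let $C_v'$ be the value of $C_v$ after the entries of $y$ on heavy tuples are set to zero. We claim that every $v$ satisfies
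$$M_v^2+Q_v-C_v\ge(1+2x)M_v-x^2-2X^2/L-2C_v'. \tag{14}$$

If $M_v\ge X$, this follows from $C_v\le Q_v$. Otherwise, at most a fraction $X/L$ of the tuples incident with $v$ are heavy. Separating the heavy terms and applying Cauchy–Schwarz gives $C_v\le2C_v'+2(X/L)Q_v$. Integrality gives $Q_v\ge M_v$. The left side of (14) is therefore at least $M_v^2+M_v-2X^2/L-2C_v'$. Since $M_v^2\ge2xM_v-x^2$, the claim follows.

Next, choose labels independently at random. Give each non-heavy $e$ the label $a$ with probability at least $y_{(e,a)}/L$. Give each $v$ the label $c$ with probability at least $\mathbb E_e[y_{vec}\mathbf 1\{e\text{ not heavy}\}]/L$. In both cases the prescribed probabilities sum to at most one. The expected fraction of satisfied pairs is at least $\mathbb E_vC_v'/L^2$, so $\mathbb E_vC_v'\le L^22^{-c_0\ell}$.

Choose $L$, and then $\ell$, so that $2X^2/L+2L^22^{-c_0\ell}\le\zeta$ and $6^\ell\ge K_0$. Averaging (14) and using (11) gives
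$$y^\top Wy\ge B^2(x+x^2-\zeta),\qquad y^\top Py\ge B^2(x-\zeta).$$
Combining these bounds with (13),
$$x+(\bar\gamma-\gamma)x^2-\zeta\le y^\top\Sigma^0y/B^2\le\bar\gamma\alpha^2(1+\zeta)^2 .$$
For sufficiently small $\zeta$, this implies $x\le\xi+\eta$, which is (b). □

**Corollary 1.** *Let $\alpha$ and $\xi$ be as in Theorem 3, and fix $0<c<1/\xi$ and $C$. Unless $\mathcal P=\mathcal{NP}$, no pseudo-polynomial algorithm computes, on all instances satisfying A1 and A2, a bound $k(S)\le r_\epsilon(S)$ such that $S$ can be served by $c\,k(S)+C$ vehicles of capacity $\alpha b$. If $\bar\gamma=1$, this remains true for nonnegative covariances.*

*Proof.* In case (a), $k(V_+)\le K$. In case (b), at least $K/(\xi+\eta)$ vehicles of capacity $\alpha b$ are needed. For small $\eta$ and large $K_0$, this forces $k(V_+)>K$. □

We have $\xi<1$ exactly when $\alpha<\alpha^*$, so the factor $\alpha^*$ in Theorem 2 cannot be lowered. At $\alpha=1$ we have $\xi\le\bar\gamma$, so the order $1/\bar\gamma$ in Theorem 1 is also best possible.

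**Theorem 4.** *Fix $\epsilon<1/2$ and $1\le\alpha<\alpha^*$. Let $\mathcal Q$ be any route family that contains the feasible elementary routes and consists of CCq-routes for capacity $\alpha b$. Then pricing over $\mathcal Q$ is strongly $\mathcal{NP}$-hard under A1 and A2. This holds on complete graphs in which all edges between customers have the same cost.*

*Proof.* Use Theorem 3 with $\xi+\eta<1$. Give depot edges cost $m-2$ and all other edges cost $-2$. A route with $p$ customer visits costs $2(m-1-p)$, which is negative exactly when $p\ge m$. Such a route belongs to $\mathcal Q$ in case (a), and none does in case (b). □

The same instances separate the linear programming relaxation. In case (a), the formulation has an integer solution with $K$ routes. In case (b), summing the customer equations shows that even a fractional solution needs at least $K/(\xi+\eta)$ routes.

### 3.2 Scenario demands

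On general graphs with scenario demands, neither extra capacity nor extra risk makes pricing tractable. This follows by a short reduction from hypergraph vertex cover.

**Theorem 5.** *Fix $\epsilon,\eta\in(0,1)$ and $\alpha\ge1$. Suppose demands are given by equally likely scenarios with bounded nonnegative integer entries, and edge costs lie in $\{0,-1\}$. It is $\mathcal{NP}$-hard to distinguish between the following cases.*

*(a) Some feasible elementary route has negative cost.*

*(b) For every closed walk through the depot with negative cost, the set $T$ of visited customers satisfies $\mathbb P\{D(T)>\alpha b\}\ge1-\eta$.*

*Proof.* Dinur, Guruswami, Khot and Regev [8] proved the following for all $k\ge3$ and $\zeta>0$. It is $\mathcal{NP}$-hard to distinguish $k$-uniform hypergraphs that have a vertex cover containing at most a fraction $1/(k-1)+\zeta$ of the vertices from those in which every cover contains at least a fraction $1-\zeta$. Choose $\zeta\le\eta$ and $k$ with $1/(k-1)+\zeta\le\epsilon$.

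Set $b=1$ and create one scenario per vertex. A *chain* has one layer per hyperedge, and that layer contains one customer per vertex of the hyperedge. The customer for vertex $v$ has demand $\lfloor\alpha\rfloor+1$ in scenario $v$ and zero in all others. Consecutive layers are completely joined.

Take two copies of the chain and join the depot to both first layers. Join the last layer of one copy to a new customer $s$, and the last layer of the other to a new customer $s'$. Both have zero demand. Add the edge $ss'$ with cost $-1$, and give all other edges cost zero.

Given a small vertex cover, choose a customer corresponding to a cover vertex in every layer of both chains. Together with $s$ and $s'$, these customers form a feasible elementary route of cost $-1$.

Conversely, a walk of negative cost must reach the edge $ss'$, so it meets every layer of at least one chain. The corresponding vertices form a cover, and $D(T)>\alpha b$ in each of their scenarios. □

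Case (b) counts each customer only once. The theorem therefore applies however a route relaxation accounts for repeated visits.

## 4 Extension to distributionally robust chance constraints

Suppose the chance constraint must hold for every distribution with mean $d$ and covariance $\Sigma$. It is then equivalent to $d(T)+\kappa\operatorname{sd}(T)\le b$ with $\kappa=\sqrt{(1-\epsilon)/\epsilon}$ [3]. The proofs of Theorems 1–4 and Corollary 1 use only this inequality and $\kappa>0$, so these results hold unchanged.

For this ambiguity set, the bound in Theorem 6 of [7] equals $\lceil(d(S)+\kappa\operatorname{sd}(S))/b\rceil$. Both $\lceil\lambda(S)\rceil$ and $k(S)$ dominate it, and $\alpha^*$ is again the best capacity factor.

## 5 Conclusion

For joint normal demands satisfying A1 and A2, the best capacity factor of a polynomial-time vehicle bound is $\sqrt{1+(1-\gamma)/\bar\gamma}$, asymptotically in the number of vehicles and assuming $\mathcal P\ne\mathcal{NP}$. The previous bounds achieve no constant factor.

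The additive constant and the exponent in the running time of Theorem 2 grow like a tower as $\eta$ decreases, so that algorithm is of theoretical interest only. The bound of Theorem 1 costs no more to evaluate than $\tau^J_\epsilon(S)$, but we have not tested it computationally. The hard instances have standard deviations much larger than their means, and better factors may be possible when this ratio is bounded. The exact best ratio in the number of vehicles, with no change in capacity, remains open.
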